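# The Limits of Parametric Bijections for Automatic Projection Filters: A Sharp Trade-Off for Positive Quadrature on the Cubic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic projection filters save quadrature nodes by moving them with a parametric bijection. We determine how large the saving can be for rules with nonnegative weights on a static $d$-dimensional cubic sensor, and on its higher-order analogues, observed up to a time $t<1/2$. Suppose the bijection is described by a fixed number $b$ of bits per measurement channel. As $d\to\infty$, the least number $N$ of nodes that computes the normalizing constant, the moments and the Fisher matrix with vanishing relative error satisfies
$$\log N=(1+o(1))\,4^{-b}\,td/2 .$$
In this setting Gaussian-based bijections have the same exponent as a static bijection, however their parameters are chosen. Two examples treat signed weights. On the same sensor, a static sparse Gauss–Hermite grid succeeds with polynomially many nodes. On strongly log-concave quartic densities, every rule determined by the exact mean and covariance needs exponentially many nodes in the worst case.

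**Index Terms.** projection filter, adaptive bijection, numerical quadrature, sparse grids, lower bounds, rate–distortion theory

## I. Introduction

The projection filter [1] replaces the conditional density of a filtering problem by a member of a parametric family. Its automatic version [2] evaluates the cumulant-generating function of an exponential family by quadrature, and differentiates the result to obtain the moments and the Fisher matrix. Emzir, Zhao, Cheded and Särkkä [3] made the nodes follow the density by means of two Gaussian-based bijections, and reported large savings in dimensions one and two. A later study [4] uses 186,345 nodes in dimension four and suggests bijections that capture higher moments as one way forward. This raises the question of how many nodes a bijection of a given size can save.

The lower bounds we know of do not answer it. Those for particle methods [5], [6] concern random samples with importance weights, and do not constrain designed nodes or optimized weights. Those for deterministic integration [7]–[10] are worst-case bounds over function classes, in which the rule is not told the integrand. A projection filter knows its density and may use it to select the bijection. Quantization of posterior distributions is studied in [11], with Kullback–Leibler divergence as the loss.

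In this paper we answer the question asymptotically in the dimension $d$, for nonnegative weights and for a static polynomial sensor of any order $r\ge3$ at a time $t<1/2$. Each bit per measurement channel in the description of the bijection divides $\log N$ by four, and no design does better (see Theorem 1). The lower bound allows the parameter and the weights to depend on the data in any way. It follows that a linearly parametrized bijection with $o(d^r/\log d)$ parameters cannot improve on the static exponent (see Corollary 1). This includes both bijections of [3].

Sparse grids have negative weights, and we treat them separately. On the same sensor, a sparse Gauss–Hermite grid of fixed level is accurate without any adaptation (see Theorem 2). This success does not extend to all densities: on the quartic family used in [3], exact moment matching needs exponentially many nodes in the worst case, whatever the rule (see Theorem 3). Exponential gaps between signed and nonnegative weights were already known for the worst-case error in some tensor product spaces [10].

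Several tools are borrowed. The small volume of polytopes with few vertices [12], [13] was applied to integration in [7]. The covering step in our upper bound is Shannon's random coding argument [14]. Our sensor is a spiked tensor model, for which second moments and Hermite expansions of the likelihood are standard [15], [16]. Truncated series give quasipolynomial algorithms for related partition functions [17], so our lower bounds should be read as statements about quadrature only. The rank argument for Theorem 3 is related to that of [9].

Section II introduces the model and the accuracy criterion. Section III proves the trade-off. Section IV gives the two examples with signed weights, and Section V concludes.

## II. Quadrature in the Automatic Projection Filter

Let $\mathrm{EM}(c)$ be the family of densities $p_\theta(x)=\exp(c(x)^\top\theta-\psi(\theta))$ on $\mathbb R^d$, where $1,c_1,\dots,c_m$ are linearly independent. Denote their span by $\mathcal F$. Let $\eta$ and $g$ be the mean and covariance of $c$ under $p_\theta$. A rule with nodes $x_i$ and weights $w_i$ gives
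$$\psi^{(N)}(\theta)=\log\sum_{i=1}^Nw_i\exp(c(x_i)^\top\theta).$$
In [3], $x_i=\phi_\xi(\tilde x_i)$ for fixed reference nodes $\tilde x_i$, and $w_i$ includes the Jacobian of the bijection $\phi_\xi$. The two Gaussian-based bijections are
$$\phi_\xi(\tilde x)=\mu+\sqrt2\,B\operatorname{erf}^{-1}(\tilde x),\qquad \phi_\xi(\tilde x)=\mu+\sqrt2\,B\tilde x,\tag{1}$$
on $\mathcal D=(-1,1)^d$ and $\mathbb R^d$, respectively. Moment matching sets $\mu$ and $BB^\top$ equal to the mean and covariance of $p_\theta$.

For $0<\varepsilon\le1/2$, we call a rule *$\varepsilon$-accurate* at $p=p_\theta$ if
$$\Big|\sum_iw_ip(x_i)f(x_i)^2-\mathbb E_p[f^2]\Big|\le\varepsilon\,\mathbb E_p[f^2]\qquad\text{for all }f\in\mathcal F.\tag{2}$$
With $\kappa=(1+\varepsilon)/(1-\varepsilon)$, this implies
$$|e^{\psi^{(N)}-\psi}-1|\le\varepsilon,\qquad |g^{-1/2}(\nabla\psi^{(N)}-\eta)|\le2\varepsilon,\qquad \kappa^{-1}g\preceq\nabla^2\psi^{(N)}\preceq\kappa g,$$
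where derivatives are taken with the rule fixed. Conversely, these three bounds imply (2) with $O(\varepsilon)$ in place of $\varepsilon$. Thus (2) asks for relative accuracy in the quantities that the filter extracts from $\psi^{(N)}$.

Fix an integer $r\ge3$ and a time $0<t<1/2$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. We consider a constant state $x_0\sim\gamma$ and the observations
$$dy_s=h(x_0)\,ds+dV_s,\qquad y_0=0,\qquad h_\alpha(x)=d^{(1-r)/2}\sqrt{r!/\alpha!}\;x^\alpha\quad(|\alpha|=r),\tag{3}$$
where $V$ is an independent standard Wiener process. For $r=3$ this is a multivariate cubic sensor. The number of channels is $M=\binom{d+r-1}{r}$, and
$$d^r/r!\le M\le d^r,\qquad h(x)^\top h(x')=d^{1-r}(x^\top x')^r .$$
The conditional density of $x_0$ at time $t$ depends only on $y=y_t$. It is
$$p_{t,y}(x)=\frac{\gamma(x)\Lambda(x)}{L_t(y)},\qquad \Lambda(x)=e^{y^\top h(x)-t|h(x)|^2/2},\qquad L_t(y)=\mathbb E_\gamma[\Lambda].$$
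We abbreviate $p=p_{t,y}$ and $L=L_t(y)$. The following assumption is in force except in Section IV-B.

**Assumption 1.** The space $\mathcal F$ consists of polynomials of degree at most $2r$. It contains $|x|^2$, $|h|^2$ and the entries of $h$.

The optimal filter then stays in $\mathrm{EM}(c)$, so the model isolates the quadrature error from the projection error. All limits are taken as $d\to\infty$. Constants $C$ do not depend on $d$ and may change from line to line.

Let $\mathbb P$ be the law of the model. Let $\mathbb P_0$, with expectation $\mathbb E_0$, be the law under which the observation is pure noise. The likelihood ratio of the observations is $L$. Write $\Lambda=\sum_{j\ge0}\Lambda_j$, with $\Lambda_j$ homogeneous of degree $rj$ in $x$. In particular, $\Lambda_0=1$ and $\Lambda_1=y^\top h$. This is the Hermite expansion of $\Lambda$ in $y$, and
$$\mathbb E_0[\Lambda_j(x)\Lambda_{j'}(x')]=\delta_{jj'}\frac{k^j}{j!},\qquad k=t\,h(x)^\top h(x'),\tag{4}$$
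as one sees by comparing homogeneous parts in $\mathbb E_0[\Lambda(x)\Lambda(x')]=e^k$. Put $R_J=\sum_{j\ge J}\Lambda_j$.

**Lemma 1.** *The following estimates hold:*

1. $\mathbb E_0|L-1|=O(d^{-1/2})$;
2. $\mathbb E_0|\mathbb E_\gamma[hR_2]|=O(d^{(1-r)/2})$;
3. $\mathbb E_0|\mathbb E_\gamma[x^\alpha R_J]|=O(d^{2r-J/4})$ *for each fixed $J$, uniformly in $|\alpha|\le4r$.*

*Proof.* Choose $\lambda>1$ with $t\lambda^{r-1}<1/2$, and let $A=\{|x|^2\le\lambda d\}$. The complement of $A$ has exponentially small Gaussian measure, and $\mathbb E_0|R_J(x)|\le1+\sum_{j<J}|h(x)|^j$. By Cauchy–Schwarz, its contribution to each estimate is exponentially small.

Let $x,x'\sim\gamma$ be independent, so that $G=x^\top x'/|x|$ is standard normal. On $A\times A$ we have both $|k|\le t\lambda^{r-1}G^2$ and $|k|\le Cd^{1-r/2}|G|^r$. Hence, for each fixed $j$,
$$\mathbb E\big[|k|^je^{|k|};A\times A\big]=O(d^{j(1-r/2)}).\tag{5}$$
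For a vector polynomial $F$, (4) gives
$$\mathbb E_0\big|\mathbb E_\gamma[FR_J;A]\big|^2=\mathbb E\Big[F(x)^\top F(x')\sum_{j\ge J}\frac{k^j}{j!};A\times A\Big].\tag{6}$$
For $F=x^\alpha$, this is $O(d^{4r-J/2})$ by (5), which proves 3).

For $(F,J)=(1,1)$ and $(h,2)$, the right side of (6) equals, respectively,
$$\mathbb E[k;A\times A]+O(d^{2-r}),\qquad (2t)^{-1}\mathbb E[k^3;A\times A]+O(d^{4-2r}).$$
If $r$ is odd, both expectations vanish under $x\mapsto-x$. If $r$ is even, then $r\ge4$, and (5) bounds them by $O(d^{-1})$ and $O(d^{1-r})$. The remainders satisfy the same bounds for every $r\ge3$. This proves 1) and 2). ∎

By part 1), the laws of $y_t$ under $\mathbb P$ and $\mathbb P_0$ are at total variation distance $o(1)$. Statements in probability about $y_t$ can therefore be proved under either law.

The next lemma converts errors on monomials into relative errors. Let $\|f\|_1$ be the sum of the absolute values of the coefficients of a polynomial $f$. This norm is submultiplicative.

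**Lemma 2.** *Let $\mathcal H$ be the set of $y$ with $|y|\le M$ and $\int_{|x|\le d}p\ge1/2$. Then $\mathbb P(y_t\in\mathcal H)\to1$. There is a constant $C_0$ such that, for $d\ge2$, $y\in\mathcal H$ and $f\in\mathcal F$,*
$$\|f\|_1^2\le d^{C_0}\,\mathbb E_p[f^2].$$

*Proof.* The first claim follows from Markov's inequality, since $\mathbb E|y_t|^2=O(M)$ and $\mathbb P(|x_0|>d)\to0$.

For $y\in\mathcal H$ we have $|\nabla\log p|\le d^{C_1}$ on $\{|x|\le d+1\}$, for some constant $C_1>0$. Tile $\mathbb R^d$ by cubes of side $d^{-C_1-1}$. On each cube meeting $\{|x|\le d\}$, the density $p$ varies by a factor of at most $e$.

Expand $f$ in the product Legendre polynomials that are orthonormal for the uniform distribution on such a cube. There are at most $(d+1)^{2r}$ terms, and each basis polynomial has $\|\cdot\|_1\le d^C$. Hence $\|f\|_1^2$ is at most $d^C$ times the average of $f^2$ on the cube. Multiply by the $p$-mass of the cube and sum over these cubes. ∎

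## III. The Trade-Off Between Bijection Size and Node Count

### A. Description length

If the nodes may depend on $\theta$ without restriction, Tchakaloff's theorem gives an exact positive rule with polynomially many nodes. The size of the family of bijections must therefore enter any lower bound.

A family of $N$-point node sets $X_\xi=\{\phi_\xi(\tilde x_i)\}_{i\le N}$ has *description length at most $\ell$* if there are at most $2^\ell$ sets $Z\subset\mathbb R^d$, each of at most $N$ points, with the following property. For every $\xi$, one of the sets $Z$ comes within distance $d^{-3r}$ of every $x\in X_\xi$ with $|x|\le d^2$.

A family indexed by $\ell$ bits clearly qualifies. Real parameters are treated in Section III-D.

**Theorem 1.** *Consider the model (3) with $r\ge3$ and $0<t<1/2$, under Assumption 1. Fix $\delta\in(0,1)$, and let $b\ge0$ and $\varepsilon\in(0,1/2]$ depend on $d$ in any way.*

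*(a) Suppose a family of $N$-point node sets has description length at most $bM$, and*
$$\log N\le(1-\delta)\,\frac{1-\varepsilon}{1+\varepsilon}\,4^{-b}\,\frac{td}2.\tag{7}$$
*Then, with probability tending to one, no choice of $\xi$ and of nonnegative weights is $\varepsilon$-accurate at $p_{t,y_t}$.*

*(b) There are at most $2^{bM}$ bijections $\mathcal D\to\mathbb R^d$ and one set of $N$ equally weighted reference nodes, with*
$$\log N\le(1+\delta)\,4^{-b}\,\frac{td}2+C_\delta\log d,$$
*such that, with probability tending to one, one of the resulting rules is $(1/d)$-accurate at $p_{t,y_t}$. For $b=0$ the bijection is $\sqrt2\operatorname{erf}^{-1}$.*

The two bounds match to a factor $1+o(1)$ in $\log N$ whenever $1/d\le\varepsilon\to0$ and $4^{-b}d/\log d\to\infty$. They also show that the least $b$ permitting polynomially many nodes is $\frac12\log_2(d/\log d)+O(1)$.

### B. Lower bound

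The conditional mean $\bar h=\mathbb E_p[h]$ nearly determines $y$. An accurate positive rule confines $\bar h$ to a polytope of small volume, so many such polytopes are needed to account for the likely observations. The next two lemmas make this precise.

**Lemma 3.** *The matrix $S=\mathbb E_\gamma[hh^\top]$ satisfies $S\succeq(d/M)I$. At $y=y_t$,*
$$|S^{-1}\bar h-y|=O_{\mathbb P}\big(\sqrt{M/d}\big).$$

*Proof.* Projecting $v^\top h$ onto the Hermite polynomials of degree $r$ replaces each $x^\alpha$ by $\mathrm{He}_\alpha$, whose squared norm is $\alpha!$. Hence $v^\top Sv\ge r!\,d^{1-r}|v|^2\ge(d/M)|v|^2$.

Since $L\bar h=\mathbb E_\gamma[h]+Sy+\mathbb E_\gamma[hR_2]$, we have
$$L\,(S^{-1}\bar h-y)=S^{-1}\mathbb E_\gamma[h]+S^{-1}\mathbb E_\gamma[hR_2]+(1-L)y .$$
The first term has norm at most $\sqrt{M/d}$, because $\mathbb E_\gamma[h]\mathbb E_\gamma[h]^\top\preceq S$. The other two are $O_{\mathbb P}(\sqrt{M/d})$ by Lemma 1, using $d^{1-r}\le d/M$ and $|y|=O_{\mathbb P}(\sqrt M)$. Finally, $L\to1$ in probability. ∎

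**Lemma 4.** *Suppose a rule with nonnegative weights is $\varepsilon$-accurate at $p$. Then $N\ge\dim\mathcal F$, and there are real numbers $a_i$ such that $\bar h=\sum_ia_ih(x_i)$ and*
$$\sum_i|a_i|\,|F(x_i)|\le\big(\kappa\,\mathbb E_p|F|^2\big)^{1/2}\tag{8}$$
*for every vector $F$ with entries in $\mathcal F$.*

*Proof.* By (2), the form $\langle f,f'\rangle_N=\sum_iw_ip(x_i)f(x_i)f'(x_i)$ is positive definite on $\mathcal F$. Hence $N\ge\dim\mathcal F$. In this inner product, the functional $f\mapsto\mathbb E_p[f]$ has norm at most $(1-\varepsilon)^{-1/2}$. Let $f_0$ be its Riesz representer, and put $a_i=w_ip(x_i)f_0(x_i)$. The weights are nonnegative, so Cauchy–Schwarz and the upper bound in (2) give (8). ∎

*Proof of Theorem 1(a).* By Lemma 4 we may assume $N\ge d$. Fix $\zeta\in(0,1)$ with $e^\zeta(1+3\zeta)^2(1-\delta)<1$. Let $\mathcal G$ be the set of $y$ such that
$$|y|^2\ge(1-\zeta)tM,\qquad |S^{-1}\bar h-y|\le\zeta\sqrt{(M/d)\log d},$$
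$$\mathbb E_p|h|^2\le(1+\zeta)d,\qquad \mathbb E_p|h|^4\le d^3 .$$
Then $\mathbb P(y_t\in\mathcal G)\to1$. The first condition follows from the law of large numbers and the second from Lemma 3. The last two follow from Markov's inequality, since $p$ averages to $\gamma$, $\mathbb E_\gamma\big||h|^2-d\big|=O(\sqrt d)$ and $\mathbb E_\gamma|h|^4=O(d^2)$.

Suppose that $y\in\mathcal G$ admits an accurate rule with nonnegative weights on $X_\xi$. Let $Z$ be a set approximating $X_\xi$ as in Section III-A, and write $\bar h=\sum_ia_ih(x_i)$ as in Lemma 4. Recall that $\kappa\le3$. Put $u(x)=h(x)/|h(x)|$, which is the unit tensor $(x/|x|)^{\otimes r}$ in orthonormal coordinates. We divide the nodes into three groups.

- If $|x_i|>d^2$, then $|h(x_i)|>d^{(3r+1)/2}$. By (8) with $F=|h|^2$, these nodes contribute $O(d^{1-3r/2})$ to $\bar h$.
- If $|x_i|<1/d$, then $|h(x_i)|<d^{(1-3r)/2}$. By (8) with $F=1$, these nodes contribute $O(d^{(1-3r)/2})$.
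- For each remaining node there is a nonzero $z\in Z$ with $|u(x_i)-u(z)|\le2r\,d^{1-3r}$.

Moreover, (8) with $F=h$ gives $\sum_i|a_i||h(x_i)|\le\sqrt{\kappa(1+\zeta)d}$. Thus $\bar h$ is within $O(d^{-r})$ of the polytope
$$P_Z=\sqrt{\kappa(1+\zeta)d}\;\operatorname{conv}\big(\{0\}\cup\{\pm u(z):z\in Z,\ z\ne0\}\big).$$
Let $\mathbb B$ be the unit ball of $\mathbb R^M$. Since $\|S^{-1}\|\le M/d\le d^{r-1}$, for large $d$ we obtain
$$y\in K_Z:=S^{-1}P_Z+2\zeta\sqrt{(M/d)\log d}\;\mathbb B .$$
The convex body $K_Z$ depends only on $Z$.

Let $G$ be a standard Gaussian vector in $\mathbb R^M$. The expected maximum of $n$ centered Gaussian variables of variance at most one is at most $\sqrt{2\log n}$. Since $N\ge d$, for large $d$,
$$\mathbb E\max_{v\in K_Z}G^\top v\le\frac M{\sqrt d}\Big(\sqrt{2\kappa(1+\zeta)\log 2N}+2\zeta\sqrt{\log d}\Big)\le(1+3\zeta)M\sqrt{\frac{2\kappa\log N}d}.$$
Urysohn's inequality [18] states that every convex body $K\subset\mathbb R^M$ satisfies
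$$\operatorname{vol}K\le\operatorname{vol}\mathbb B\cdot\Big(\mathbb E\max_{v\in K}G^\top v\,\Big/\,\mathbb E|G|\Big)^M .$$
We also have $\operatorname{vol}\mathbb B\le(2\pi e/M)^{M/2}$ and $(\mathbb E|G|)^2\ge M-1$. On $\mathcal G$, the $\mathbb P_0$-density of $y_t$ is at most $(2\pi t)^{-M/2}e^{-(1-\zeta)M/2}$. Summing over the at most $2^{bM}$ sets $Z$ gives
$$\mathbb P_0\Big(y_t\in\mathcal G\cap\bigcup_ZK_Z\Big)\le\Big[e^\zeta(1+3\zeta)^2\,\frac M{M-1}\cdot4^b\,\frac{2\kappa\log N}{td}\Big]^{M/2}.$$
This tends to zero by (7) and the choice of $\zeta$. By Lemma 1, so does the probability under $\mathbb P$. ∎

### C. Bijections that attain the bound

The construction imitates the exact filter at an earlier time, close to $(1-4^{-b})t$.

*Proof of Theorem 1(b).* It suffices to prove the claim with $(1+\delta)^3$ in place of $1+\delta$. Put
$$D=\min\{1,(1+\delta)4^{-b}\},\qquad s=(1-D)t .$$
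For $\xi\in\mathbb R^M$, let $q_\xi=p_{s,\xi}$. If $s=0$, we use only $\xi=0$, for which $q_\xi=\gamma$. Let $\phi_\xi$ be the inverse Rosenblatt transform of $q_\xi$ [19], that is, the triangular bijection built from conditional quantile functions that maps the uniform law on $\mathcal D$ to $q_\xi$. Equal reference weights give the rule
$$x_i=\phi_\xi(\tilde x_i),\qquad w_i=\frac1{Nq_\xi(x_i)} .$$

*Step 1: the choice $\xi=y_s$ is accurate.* Let $W=p_{t,y_t}/q_{y_s}$. At the true state,
$$\log W(x_0)=\tfrac12Dt|h(x_0)|^2+\sqrt{Dt}\,|h(x_0)|\,G+\log\frac{L_s(y_s)}{L_t(y_t)},$$
where $G$ is standard normal. Changing measure to $\mathbb P_0$ shows that the last ratio has mean one.

Fix $a>0$. For large $d$, with probability at least $1-3d^{-a}$, we have $|h(x_0)|^2\le(1+\delta)d$ and $G\le\sqrt{2a\log d}$, and the ratio is at most $d^a$. On this event, the inequality $2\sqrt{vv'}\le\delta v+v'/\delta$ shows that $x_0$ belongs to
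$$\Omega=\{x:|x|\le d,\ W(x)\le T\},\qquad \log T=(1+\delta)^2\frac{Dtd}2+\Big(1+\frac1\delta\Big)a\log d .$$

Draw the $\tilde x_i$ independently and uniformly, independently of the model. Let $\chi(x)$ be the vector of an $L^2(p)$-orthonormal basis of $\mathcal F$. The least constant for which (2) holds is
$$\mathcal E=\Big\|\frac1N\sum_iW(x_i)\chi(x_i)\chi(x_i)^\top-I\Big\| .$$
For $y_t\in\mathcal H$, Lemma 2 gives $|\chi(x)|^2\le d^{C_0}(1+|x|)^{4r}$.

Condition on the observations, and split both the sum and $I=\mathbb E_p[\chi\chi^\top]$ according to $\Omega$. The part on $\Omega$ has mean squared Frobenius error at most $(T/N)\sup_\Omega|\chi|^4$. The rest has expected norm at most $2\mathbb E_p[|\chi|^2;\Omega^c]$. Now average over the observations. Since $p$ is the conditional law of $x_0$, Cauchy–Schwarz and $\mathbb P(x_0\notin\Omega)\le3d^{-a}$ give
$$\mathbb E[\mathcal E;\,y_t\in\mathcal H]\le d^{C_2}\big(\sqrt{T/N}+d^{-a/2}\big),$$
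where $C_2$ does not depend on $a$.

Take $a=2C_2+4$ and $N=\lceil Td^a\rceil$. This $N$ satisfies the required bound, and $\mathcal E\le1/d$ with probability tending to one. By Fubini's theorem we can fix reference nodes for which this remains true. If $D=1$, the proof is complete.

*Step 2: finitely many values of $\xi$ suffice.* Let $D<1$. The joint law of $(y_s,y_t)$ has the following density with respect to the product of its marginals:
$$\rho(\xi,y)=\frac{D^{-M/2}}{L_s(\xi)}\exp\Big(\frac{|y|^2}{2t}-\frac{|y-\xi|^2}{2Dt}\Big).$$
Both $|y_t|^2/t$ and $|y_t-y_s|^2/(Dt)$ are $M+o_{\mathbb P}(M)$, uniformly in $D$, because $|h(x_0)|^2=o_{\mathbb P}(M)$. Also, $1/L_s(y_s)$ has mean one. Hence, with probability tending to one,
$$\rho(y_s,y_t)\le T':=D^{-M/2}(1+\delta)^{M/4}.$$
Let $\beta(y)$ be the conditional probability, given $y_t=y$, that this inequality holds and the rule with $\xi=y_s$ is $(1/d)$-accurate. Then $\beta(y_t)\to1$ in probability.

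Draw $K=\lfloor2^{bM}\rfloor$ parameters independently from the law of $y_s$. For a given $y$, each yields an accurate rule with probability at least $\beta(y)/T'$. They all fail with probability at most $\exp(-K\beta(y)/T')$. Since $2^{bM}=((1+\delta)/D)^{M/2}$, we have $K/T'\to\infty$. The average failure probability therefore tends to zero, and some fixed list of $K$ parameters does at least as well. ∎

### D. Bijections with real parameters

We now bound the description length of linearly parametrized bijections. No bound on the parameters or on the reference nodes is needed.

**Proposition 1.** *Let $\phi_\xi(\tilde x)=\xi\,\Phi(\tilde x)$, where $\Phi$ is any fixed map into $\mathbb R^n$ and $\xi$ is any real $d\times n$ matrix. For any $N$ reference nodes, the description length is at most*
$$n\log_2(N+1)+dn\log_2(3n\,d^{3r+2}).$$

*Proof.* Put $z_i=\Phi(\tilde x_i)$. Given $\xi$, let $I=\{i:|\xi z_i|\le d^2\}$. Among the $z_i$ with $i\in I$, choose a basis $(z_j)_{j\in I_0}$ of their span that has maximal volume. By Cramer's rule, every $i\in I$ satisfies $z_i=\sum_{j\in I_0}a_{ij}z_j$ with $|a_{ij}|\le1$.

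Fix a $(d^{-3r}/n)$-net of the ball of radius $d^2$ with at most $(3n\,d^{3r+2})^d$ points. For each $j\in I_0$, round $\xi z_j$ to a point $v_j$ of the net. Let $Z$ consist of the points $\sum_ja_{ij}v_j$, for all $i\le N$ such that $z_i=\sum_ja_{ij}z_j$ lies in the span of the basis.

Then $Z$ approximates every node indexed by $I$ to within $d^{-3r}$. It is determined by $I_0$ and the $v_j$, and there are at most $(N+1)^n$ choices of $I_0$. ∎

**Corollary 1.** *In the setting of Theorem 1, let $\phi_\xi$ be as in Proposition 1, with $dn=o(d^r/\log d)$ parameters. If*
$$\log N\le(1-\delta)\,\frac{1-\varepsilon}{1+\varepsilon}\,\frac{td}2,$$
*then, with probability tending to one, no choice of $\xi$ and of nonnegative weights is $\varepsilon$-accurate at $p_{t,y_t}$.*

*Proof.* Since $\log N\le d$, the description length is $O(dn\log d)=o(M)$. Apply Theorem 1(a) with $b\to0$ and with $\delta/2$ in place of $\delta$. ∎

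Both bijections in (1) have this form with $n=d+1$. The corollary covers moment matching, its fixed-point approximation, and minimization of the squared integration error, which are the three selection criteria discussed in [3]. It also covers polynomial maps of degree at most $r-2$ in $\operatorname{erf}^{-1}(\tilde x)$. As $\varepsilon\to0$, none of these improves on the exponent $td/2$, which the static bijection attains by Theorem 1(b).

## IV. Two Examples with Signed Weights

### A. A static sparse grid on the same sensor

Let $U_i$, $i\ge0$, be the Gauss–Hermite rule with $2^{i+1}-1$ nodes for the standard normal law. Put $\Delta_0=U_0$ and $\Delta_i=U_i-U_{i-1}$ for $i\ge1$. The sparse rule of level $l$ is
$$Q_l[f]=\sum_{i_1+\dots+i_d\le l}(\Delta_{i_1}\otimes\dots\otimes\Delta_{i_d})f=\sum_i\omega_if(x_i).$$
With $w_i=\omega_i/\gamma(x_i)$, this is the second scheme of [3] with its bijection frozen at $\mu=0$, $B=I$.

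**Theorem 2.** *Consider the model (3) with $r\ge3$ and $0<t<1/2$, under Assumption 1. There is a level $l$, independent of $d$, such that this rule has $O(d^l)$ nodes and is $(1/d)$-accurate at $p_{t,y_t}$ with probability tending to one.*

*Proof.* We use some standard properties of $Q_l$ (cf. [20]). The sum has $O(d^l)$ terms, and in each term all but at most $l$ factors are evaluation at zero. Hence $N=O(d^l)$, $\sum_i|\omega_i|=O(d^l)$ and $|x_i|=O(1)$.

Only terms with $2i_j\le\alpha_j$ for all $j$ contribute to $Q_l[x^\alpha]$. It follows that $Q_l$ is exact up to total degree $2l+1$, and that $|Q_l[x^\alpha]|$ is bounded in terms of $|\alpha|$ alone. By symmetry, $Q_l[x^\alpha]=0$ unless every $\alpha_j$ is even.

Fix an integer $J>4(C_0+6r+1)$, where $C_0$ is the constant of Lemma 2. Choose $l$ with $2l+1\ge r(J+4)$. For $|\alpha|\le4r$, exactness gives
$$(Q_l-\mathbb E_\gamma)[x^\alpha\Lambda]=\sum_{j=J}^{J+l-1}Q_l[x^\alpha\Lambda_j]+Q_l[x^\alpha R_{J+l}]-\mathbb E_\gamma[x^\alpha R_J].\tag{9}$$
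By (4) and the multinomial theorem,
$$\mathbb E_0\big(Q_l[x^\alpha\Lambda_j]\big)^2=\frac{t^jd^{(1-r)j}}{j!}\sum_{|\beta|=rj}\frac{(rj)!}{\beta!}\,Q_l[x^{\alpha+\beta}]^2 .$$
A term vanishes unless $\beta\equiv\alpha\pmod2$, and at most $d^{rj/2}$ indices $\beta$ have this property. Each of the first $l$ terms in (9) therefore has second moment $O(d^{j(1-r/2)})=O(d^{-J/2})$.

At the nodes, $|h(x_i)|=O(1/d)$. By (4), $R_{J+l}(x_i)$ has $L^2(\mathbb P_0)$-norm $O(d^{-J-l})$, so the next term of (9) has norm $O(d^{-J})$. The last term is bounded in Lemma 1. Summing the first absolute moments over the $O(d^{4r})$ monomials gives
$$\max_{|\alpha|\le4r}\big|(Q_l-\mathbb E_\gamma)[x^\alpha\Lambda]\big|=O_{\mathbb P}(d^{6r-J/4}).$$

The left side of (2) equals $L^{-1}|(Q_l-\mathbb E_\gamma)[f^2\Lambda]|$, and $\|f^2\|_1\le\|f\|_1^2$. By Lemmas 1 and 2, the relative error is $O_{\mathbb P}(d^{C_0+6r-J/4})=o_{\mathbb P}(1/d)$, uniformly in $f\in\mathcal F$. ∎

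On this model, negative weights give an exponential saving that no Gaussian-based bijection can obtain from a positive rule. In particular, the sign condition in Theorem 1(a) cannot be removed.

### B. Moment matching on the quartic family

Now let $c$ consist of all monomials of degrees one to four, as in the experiments of [3].

**Theorem 3.** *There is a constant $\nu>0$ with the following property. For all large $d$, there is a finite set of densities in $\mathrm{EM}(c)$ that have the same mean and covariance and satisfy $-\nabla^2\log p_\theta\succeq I$. Every rule with $N\le e^{\nu d}$ nodes and arbitrary real weights fails at one of them, in the sense that $\psi^{(N)}(\theta)$ is undefined or*
$$|\psi^{(N)}(\theta)-\psi(\theta)|>\nu d .$$
*The same therefore holds for every scheme whose nodes and weights are functions of the exact mean and covariance.*

*Proof.* For $z\in\mathbb R^2$, let $U(z)=|z|^2+|z|^4$ and $u_j(z)=\operatorname{Re}(z_1+\mathrm iz_2)^j$ for $j=3,4$. We have $\nabla^2U\succeq(2+4|z|^2)I$, $\|\nabla^2u_3\|=6|z|$ and $\|\nabla^2u_4\|=12|z|^2$. Thus $\nabla^2(U-au_j)\succeq I$ for $|a|\le1/3$.

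Let $Z_j(a)=\int e^{-U+au_j}$, and let $v_j(a)$ be the mean of $|z|^2$ under the normalized density. This density is invariant under rotation by $2\pi/j$, so it has mean zero and covariance $v_j(a)I/2$. Rotation by $\pi/j$ shows that $Z_j$ and $v_j$ are even in $a$.

Let $m_j$ be the mean of $|z|^{2j}$ at $a=0$. Expanding in $a$ gives
$$\log\frac{Z_j(a)}{Z_j(0)}=\frac{m_j}4a^2+O(a^4),\qquad v_j(a)=m_1+\frac{m_{j+1}-m_1m_j}4a^2+O(a^4).$$
By Cauchy–Schwarz, $m_{j+1}/m_j$ is strictly increasing in $j\ge0$. For small $\sigma>0$ we can therefore choose small $a_3,a_4$ with $v_3(a_3)=v_4(a_4)=m_1+\sigma$. They satisfy
$$\log\frac{Z_j(a_j)}{Z_j(0)}=\frac{\sigma}{m_{j+1}/m_j-m_1}+o(\sigma).$$
Since $Z_3(0)=Z_4(0)$, we can fix $\sigma$ so that $\tau:=Z_4(a_4)/Z_3(a_3)<1$.

Put $u_\pm=(a_3u_3\pm a_4u_4)/2$. For signs $s,s'$, the function $su_++s'u_-$ equals $\pm a_3u_3$ if $s=s'$, and $\pm a_4u_4$ otherwise. Let $n=\lfloor d/2\rfloor$ and split the first $2n$ coordinates of $x$ into pairs $z^{(1)},\dots,z^{(n)}$. For $s,s'\in\{\pm1\}^n$, define
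$$f_{s,s'}(x)=\prod_{i=1}^n\exp\big((-U+s_iu_++s_i'u_-)(z^{(i)})\big),$$
with an additional factor $e^{-x_d^2/2}$ if $d$ is odd.

After normalization, these densities have the same mean and covariance and satisfy the Hessian bound. The integral of $f_{s,s'}$ is a common constant times $\tau^{\operatorname{dist}(s,s')}$, where $\operatorname{dist}$ is the Hamming distance. At a fixed node, $f_{s,s'}$ is a function of $s$ times a function of $s'$. The matrix of quadrature sums, indexed by $(s,s')$, thus has rank at most $N$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Greedy selection gives at least $e^{n/8}$ sign vectors at mutual distance greater than $n/4$. Choose $\nu>0$ so small that, for large $d$,
$$e^{\nu d}+1\le e^{n/8},\qquad e^{3\nu d}\tau^{n/4}<1 .$$
Take the principal submatrix indexed by $N+1$ of these vectors, and divide it by the common constant. If the rule never failed, its diagonal entries would be at least $e^{-\nu d}$. Its off-diagonal entries would be positive, with sum at most $Ne^{\nu d}\tau^{n/4}<e^{-\nu d}$ in each row. The submatrix would be strictly diagonally dominant and so have rank $N+1$, a contradiction. ∎

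## V. Conclusions

For nonnegative weights on the static sensors (3) at times $t<1/2$, the best bijection with $b$ bits per channel needs $\exp((1+o(1))4^{-b}td/2)$ nodes to reach vanishing relative error. Gaussian-based bijections correspond to $b=o(1)$ and leave the static exponent unchanged. Signed weights reduce the count to a polynomial on this model. They cannot do so on the whole quartic family if the rule depends only on the exact mean and covariance.

These results are asymptotic in $d$ and are consistent with the low-dimensional gains reported in [3]. The optimal bijections of Theorem 1(b) come from an existence argument, and we give no efficient way to select among them. The optimal exponent for $t\ge1/2$ and for models with process noise is left open.
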